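# A short proof of the strong subregularity of the optimality mapping in mathematical programming and calculus of variations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Osmolovskii and Veliov proved that the Karush–Kuhn–Tucker mapping of a Banach space problem, with an operator equality and finitely many inequalities, is strongly metrically subregular in a two-norm sense. Their hypotheses are two-norm differentiability, the strict Mangasarian–Fromovitz condition, and coercivity on the critical cone. We give a short proof that uses one normalized sequence. It needs no perturbation theorem, no Hoffman lemma and no preliminary estimate of the multipliers. We then derive their three subregularity theorems for the Mayer problem with $C^2$ data, endpoint constraints and unconstrained control, under the same qualification and coercivity conditions as theirs.

**Keywords:** mathematical programming, Mayer's problem, metric subregularity, two-norm discrepancy

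**AMS Classification:** 90C48, 49K40

## 1 Introduction

Let $X$ and $Y$ be real Banach spaces, and consider the problem

$$\min f_0(x),\qquad g(x)=0,\qquad f(x)\le 0, \tag{1}$$

with $f_0:X\to\mathbb R$, $g:X\to Y$ and $f=(f_1,\dots,f_k):X\to\mathbb R^k$. Put $P=(g,f)$. For a multiplier $\lambda=(y^*,\alpha)\in Y^*\times\mathbb R^k$, the Lagrangian is

$$L(x,\lambda)=f_0(x)+\lambda P(x)=f_0(x)+y^*g(x)+\alpha f(x).$$

The Karush–Kuhn–Tucker (KKT) system with disturbance $z=(\zeta,\eta,\xi)$ is

$$L_x(x,\lambda)=\zeta,\quad g(x)=\eta,\quad f(x)\le\xi,\quad \alpha\ge0,\quad \alpha(f(x)-\xi)=0. \tag{2}$$

We write (2) as $z\in\mathcal F(x,\lambda)$ and call $\mathcal F$ the *optimality mapping*. Strong metric subregularity of $\mathcal F$ at a KKT point means that, for small $z$, nearby solutions of (2) lie within $O(\|z\|)$ of that point.

In finite dimensions this property follows from the strict Mangasarian–Fromovitz condition and the second-order sufficient condition; see [1], [4, Theorem 2.6] and [3, Theorem 7.1]. Versions in Banach spaces with one norm appear in [12] and [8, Theorem 3.2]. The latter relies on [2, Theorem 5.9], and assumes a Hilbert constraint space and coercivity on an enlarged critical cone.

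Optimal control calls for two norms, because the data are differentiable in $L^\infty$ while coercivity holds only in $L^2$ [10, 9]. Osmolovskii and Veliov proved the two-norm theorem in [11, Theorem 3.3]. In [11, Theorems 4.2–4.4] they applied it to the Mayer problem on a fixed interval $[t_0,t_1]$:

$$\min\varphi_0(q),\qquad \dot x=h(x,u),\quad \psi(q)=0,\quad \varphi(q)\le0,\qquad q:=(x(t_0),x(t_1)). \tag{3}$$

The later surveys [7, 13] refer to [11, 12] for the proofs, and we know of no other proof of the two-norm theorem.

The proof in [11] first treats a partly linearized KKT mapping. It estimates the multipliers, deduces that the constraints with positive multipliers stay active, and reaches the critical cone through the Hoffman–Ioffe lemma [5, 6]. A second bound on the multipliers and a perturbation theorem for subregularity then carry the result over to $\mathcal F$. The $L^\infty$ estimate for the controls also uses a quadratic growth theorem and Pontryagin's principle for an auxiliary problem.

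We prove all four theorems in full. Three observations shorten the argument.

1. After (2) is divided by the sum of the primal and dual errors, all remainders tend to zero, even if the multipliers are unbounded. So no perturbation theorem is needed.
2. One complementarity identity, (10) below, shows both that the normalized primal errors are asymptotically critical and that the second variation on them is asymptotically nonpositive. So we need not estimate the multipliers first, or determine which constraints stay active.
3. The finitely many inequality values converge along a subsequence and can be frozen at their limits. Reaching the critical cone then means solving linear *equations*, which removes Hoffman's lemma. The same device gives the strengthened Legendre condition directly.

The separate tools are classical. Normalizing a violating sequence and testing the stationarity equation with the primal error are standard in sensitivity analysis (cf. [1, 2, 3]). The last step of the proof of Theorem 3.1 is the compactness argument of [11, Proposition 2.1], and the reduction of (3) to (1) also follows [11]. What we add is an order of argument that makes the other stages unnecessary.

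Section 2 contains a lemma on linear equations. Section 3 proves the abstract theorem, and Section 4 treats the Mayer problem.

## 2 Preliminaries

Let $A:X\to Y$ be a bounded linear operator with closed range. By the open mapping theorem, there is $M$ such that each $y\in AX$ has a preimage of norm at most $M\|y\|$. In particular, if $AX=Y$, then

$$\|y^*\|\le M\|y^*A\|\qquad\text{for all } y^*\in Y^*. \tag{4}$$

**Lemma 2.1.** *Let $A:X\to Y$ and $S:X\to\mathbb R^N$ be bounded linear operators, with $AX$ closed. If $Av_j\to0$ and $Sv_j\to c$, then there are $d_j\in X$ such that*

$$Ad_j=0,\qquad Sd_j=c,\qquad \|d_j-v_j\|\to0.$$

**Proof.** Subtract from $v_j$ a preimage of $Av_j$ of norm at most $M\|Av_j\|$. This gives $e_j\in\ker A$ with $\|e_j-v_j\|\to0$. Then $Se_j\to c$, so $c$ lies in the finite-dimensional space $S(\ker A)$. Choose a linear right inverse $R:S(\ker A)\to\ker A$ of $S$. It is continuous, so $d_j=e_j+R(c-Se_j)$ has the required properties. □

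The sequence $v_j$ need not be bounded. This matters below, where it is bounded only in the weaker norm.

## 3 Strong subregularity of the KKT system with two norms

### 3.1 The problem in a Banach space

Let $\|\cdot\|'$ be a second norm on $X$ with $\|\cdot\|'\le C\|\cdot\|$. Throughout, $C$ denotes a constant that may change from line to line. For a linear map $T$ from $X$ into a normed space, put

$$\|T\|''=\sup\{\|Tv\|:\ \|v\|'\le1\},$$

and let $X''=\{\zeta\in X^*:\|\zeta\|''<\infty\}$. We use the norms

$$\|\lambda\|=\|y^*\|+|\alpha|,\qquad \|z\|=\|\zeta\|''+\|\eta\|+|\xi|.$$

Fix a KKT point $(\hat x,\hat\lambda)$, $\hat\lambda=(\hat y^*,\hat\alpha)$, that is, a solution of (2) with $z=0$. Set

$$I=\{i\in\{1,\dots,k\}:f_i(\hat x)=0\},\qquad I_0=\{i\in I:\hat\alpha_i=0\}.$$

The *critical cone* is

$$K=\{v\in X:\ g'(\hat x)v=0,\ \ f_i'(\hat x)v\le0\ \text{ for } i\in I\cup\{0\}\}.$$

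**Assumption 3.1** (strict Mangasarian–Fromovitz condition). The range of $g'(\hat x)$ is closed, and the system

$$y^*g'(\hat x)+\sum_{i\in I}\alpha_if_i'(\hat x)=0,\qquad \alpha_i\ge0\quad(i\in I_0)$$

has only the zero solution in $Y^*\times\mathbb R^I$.

Taking $\alpha=0$ shows that no nonzero functional annihilates the closed subspace $g'(\hat x)X$. By the Hahn–Banach theorem $g'(\hat x)$ is onto, so (4) holds for $A=g'(\hat x)$.

**Assumption 3.2** (two-norm differentiability). The maps $f_0$ and $P$ are Fréchet differentiable near $\hat x$, and $\|P'(\hat x)\|''<\infty$. There is a bilinear form $B$ with $|B(v,w)|\le C\|v\|'\|w\|'$ such that, for $x=\hat x+\Delta x$ and $\|\Delta x\|\to0$,

$$\begin{aligned}
\|P(x)-P(\hat x)-P'(\hat x)\Delta x\|&\le o(1)\,\|\Delta x\|',\\
\|P'(x)-P'(\hat x)\|''&\le o(1),\\
\|L_x(x,\hat\lambda)-B(\Delta x,\cdot)\|''&\le o(1)\,\|\Delta x\|'.
\end{aligned} \tag{5}$$

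**Assumption 3.3** (coercivity). For some $c_0>0$, the form $\Omega(v):=B(v,v)$ satisfies $\Omega(v)\ge c_0(\|v\|')^2$ for all $v\in K$.

**Remark 3.1.** These assumptions follow from those of [11, Theorem 3.3]. Only Assumption 3.2 differs from its counterpart there. In [11] one assumes $\|P'(\hat x)\|''<\infty$, the first line of (5), and

$$\|g'(x)-g'(\hat x)-Q(\Delta x,\cdot)\|''\le o(1)\|\Delta x\|',$$

with $Q$ bilinear and bounded in $\|\cdot\|'$. The same expansion is assumed for each $f_i'$, $i=0,\dots,k$, with a form $Q_i$. These expansions give the second line of (5). Adding them with weights $1,\hat y^*,\hat\alpha_i$ and using $L_x(\hat x,\hat\lambda)=0$ gives the third, with $B=Q_0+\hat y^*Q+\sum_i\hat\alpha_iQ_i$. The resulting $\Omega$ is the form used in [11].

**Lemma 3.1.** *Let Assumptions 3.1–3.3 hold. Suppose that $\|v_j\|'\le1$, that $g'(\hat x)v_j\to0$, and that $f_i'(\hat x)v_j$ has a nonpositive limit for each $i\in I\cup\{0\}$. Then*

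$$c_0(\|v_j\|')^2\le\Omega(v_j)+o(1).$$

**Proof.** Lemma 2.1, with $A=g'(\hat x)$ and $S=(f_i'(\hat x))_{i\in I\cup\{0\}}$, gives $d_j\in K$ with $\|d_j-v_j\|'\to0$. We have $c_0(\|d_j\|')^2\le\Omega(d_j)$. Since $B$ is bounded in $\|\cdot\|'$, replacing $d_j$ by $v_j$ changes each side by $o(1)$. □

### 3.2 The subregularity theorem

**Theorem 3.1** ([11, Theorem 3.3]). *Let Assumptions 3.1–3.3 hold at the KKT point $(\hat x,\hat\lambda)$. Then there are $a,b,\kappa>0$ such that*

$$\|x-\hat x\|'+\|\lambda-\hat\lambda\|\le\kappa\|z\| \tag{6}$$

*whenever $z\in\mathcal F(x,\lambda)$, $\|x-\hat x\|\le a$ and $\|z\|\le b$. The multiplier $\lambda$ is not assumed to be close to $\hat\lambda$.*

**Proof.** Suppose not. Then there are $z_j=(\zeta_j,\eta_j,\xi_j)\in\mathcal F(x_j,\lambda_j)$, with $\lambda_j=(y_j^*,\alpha_j)$, such that $\|x_j-\hat x\|\to0$, $\|z_j\|\to0$ and

$$r_j:=\|x_j-\hat x\|'+\|\lambda_j-\hat\lambda\|>j\|z_j\|.$$

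For $i\notin I$ and large $j$ we have $f_i(x_j)<\xi_{j,i}$, so $\alpha_{j,i}=0=\hat\alpha_i$. We may therefore delete these constraints and assume $P(\hat x)=0$.

*Normalization.* Put

$$v_j=\frac{x_j-\hat x}{r_j},\qquad \omega_j=(e_j^*,\gamma_j)=\frac{\lambda_j-\hat\lambda}{r_j},\qquad \sigma_j=\frac{f(x_j)-\xi_j}{r_j}\le0,$$

so that

$$\|v_j\|'+\|\omega_j\|=1. \tag{7}$$

By (2),

$$L_x(x_j,\hat\lambda)+r_j\omega_jP'(x_j)=\zeta_j,\qquad P(x_j)-r_j(0,\sigma_j)=(\eta_j,\xi_j).$$

Divide by $r_j$ and use (5), (7) and $\|z_j\|/r_j\to0$. This gives

$$\|B(v_j,\cdot)+\omega_jP'(\hat x)\|''\to0, \tag{8}$$

$$P'(\hat x)v_j-(0,\sigma_j)\to0. \tag{9}$$

By (7) and (9), the finite-dimensional vectors $\gamma_j$ and $\sigma_j$ are bounded. Pass to a subsequence with $\gamma_j\to\gamma$ and $\sigma_j\to\sigma\le0$.

Complementarity in (2) reads $(\hat\alpha+r_j\gamma_j)\sigma_j=0$. Hence

$$0\le-\hat\alpha\sigma_j=r_j\gamma_j\sigma_j=\gamma_j\big(f(x_j)-\xi_j\big)\to0. \tag{10}$$

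Thus $\gamma_j\sigma_j\ge0$ and $\hat\alpha\sigma=0$.

*The primal part.* By (9) and $L_x(\hat x,\hat\lambda)=0$,

$$g'(\hat x)v_j\to0,\qquad f'(\hat x)v_j\to\sigma\le0,\qquad f_0'(\hat x)v_j=-\hat\lambda P'(\hat x)v_j\to-\hat\alpha\sigma=0.$$

So Lemma 3.1 applies. Evaluating the functional in (8) at $v_j$ and using (9), we get

$$c_0(\|v_j\|')^2\le\Omega(v_j)+o(1)=-\gamma_j\sigma_j+o(1)\le o(1).$$

Therefore $\|v_j\|'\to0$.

*The dual part.* Now (7) gives $\|\omega_j\|\to1$, and (8) gives $e_j^*g'(\hat x)\to-\gamma f'(\hat x)$ in $X^*$. By (4), the sequence $e_j^*$ is Cauchy. Hence $\omega_j$ converges to a pair $(e^*,\gamma)$ of norm one with

$$e^*g'(\hat x)+\gamma f'(\hat x)=0.$$

For $i\in I_0$, the $i$-th component of $\gamma$ is $\lim_j\alpha_{j,i}/r_j\ge0$. This contradicts Assumption 3.1. □

**Remark 3.2.** The proof never uses that $r_j$ is small, or even bounded. This is why no bound on the multipliers is needed. Being indirect, the proof gives no formula for $\kappa$. The constant in [11] also depends on one obtained by contradiction.

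## 4 Application to the Mayer problem

### 4.1 The Lagrange optimality mapping

In (3), let $x(t)\in\mathbb R^n$ and $u(t)\in\mathbb R^m$, and let $\psi$ and $\varphi$ take values in $\mathbb R^l$ and $\mathbb R^k$. The pair $w=(x,u)$ ranges over $\mathcal W=W^{1,1}\times L^\infty$, with

$$\|w\|=\|x\|_{1,1}+\|u\|_\infty,\qquad \|w\|'=\|x\|_{1,1}+\|u\|_2,\qquad \|x\|_{1,1}=|x(t_0)|+\|\dot x\|_1.$$

These norms satisfy

$$\|w\|_\infty\le\|w\|,\qquad |q|+\|w\|_1+\|w\|_2\le C\|w\|',\qquad \|w\|'\le C\|w\|. \tag{11}$$

Problem (3) is problem (1) with $X=\mathcal W$, $Y=L^1\times\mathbb R^l$ and

$$g(w)=(h(w)-\dot x,\ \psi(q)),\qquad f_i(w)=\varphi_i(q).$$

Write $y^*=(p,\beta)\in L^\infty\times\mathbb R^l$, treating multipliers as row vectors. Set $H(w,p)=p\,h(w)$ and $\Phi(q,\beta,\alpha)=\varphi_0(q)+\beta\psi(q)+\alpha\varphi(q)$. Then

$$L_w(w,p,\beta,\alpha)\,\delta w=\Phi_q(q,\beta,\alpha)\,\delta q+\int_{t_0}^{t_1}p\,\big(h'(w)\delta w-\delta\dot x\big)\,dt, \tag{12}$$

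where $\delta q=(\delta x(t_0),\delta x(t_1))$. Fix a KKT point $(\hat w,\hat p,\hat\beta,\hat\alpha)$, and let $\Delta$ denote differences from it. The sets $I$, $I_0$ and $K$ are those of Section 3.

**Assumption 4.1.** Let $(p,\beta,\alpha)\in L^\infty\times\mathbb R^l\times\mathbb R^I$, with $\alpha_i\ge0$ for $i\in I_0$. If

$$\Big(\beta\psi'(\hat q)+\sum_{i\in I}\alpha_i\varphi_i'(\hat q)\Big)\delta q+\int_{t_0}^{t_1}p\,\big(h'(\hat w)\delta w-\delta\dot x\big)\,dt=0\quad\text{for all }\delta w\in\mathcal W, \tag{13}$$

then $(p,\beta,\alpha)=0$.

**Assumption 4.2.** The data $h,\psi,\varphi_0,\varphi$ are of class $C^2$.

**Assumption 4.3.** For some $c_0>0$ and all $\delta w\in K$,

$$\Omega(\delta w):=\langle\Phi_{qq}(\hat q,\hat\beta,\hat\alpha)\delta q,\delta q\rangle+\int_{t_0}^{t_1}\langle H_{ww}(\hat w,\hat p)\delta w,\delta w\rangle\,dt\ \ge\ c_0(\|\delta w\|')^2.$$

**Theorem 4.1** ([11, Theorem 4.2]). *Under Assumptions 4.1–4.3, there are $a,b,\kappa>0$ such that*

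$$\|\Delta x\|_{1,1}+\|\Delta u\|_2+\|\Delta p\|_\infty+|\Delta\beta|+|\Delta\alpha|\le\kappa\|z\|$$

*whenever $z=(\zeta,(\eta,\mu),\xi)\in\mathcal F(w,p,\beta,\alpha)$, $\|\Delta w\|\le a$ and $\|z\|=\|\zeta\|''+\|\eta\|_1+|\mu|+|\xi|\le b$.*

**Proof.** By Theorem 3.1, it suffices to check that $g'(\hat w)$ has closed range and that Assumption 3.2 holds.

Write $g'(\hat w)=(A,S)$, where $A\delta w=h'(\hat w)\delta w-\delta\dot x$ and $S\delta w=\psi'(\hat q)\delta q$. Solving a linear differential equation with $\delta u=0$ shows that $A$ maps onto $L^1$. Suppose $(Av_j,Sv_j)\to(\eta,\mu)$, and choose $v$ with $Av=\eta$. Lemma 2.1, applied to $v_j-v$, gives $d$ with $Ad=0$ and $Sd=\mu-Sv$. Then $(\eta,\mu)=g'(\hat w)(v+d)$, so the range is closed.

Since $h''$ is uniformly continuous on bounded sets, the following hold uniformly for a.e. $t$ as $\|\Delta w\|_\infty\to0$:

$$\begin{aligned}
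|h(w)-h(\hat w)-h'(\hat w)\Delta w|&\le o(1)\,|\Delta w|,\\
|(h'(w)-h'(\hat w))\delta w|&\le o(1)\,|\delta w|,\\
|(h'(w)-h'(\hat w))\delta w-h''(\hat w)(\Delta w,\delta w)|&\le o(1)\,|\Delta w|\,|\delta w|.
\end{aligned}$$

The endpoint functions satisfy the same estimates in $\Delta q$ and $\delta q$. The first estimate holds at any base point and gives Fréchet differentiability. The term $-\dot x$ is linear and leaves no remainder.

Let $B$ be the symmetric bilinear form of $\Omega$. Integrating the three estimates, and using the Cauchy–Schwarz inequality and (11), gives the three lines of (5). The same two inequalities show that $P'(\hat w)$ and $B$ are bounded in $\|\cdot\|'$. □

### 4.2 The Pontryagin optimality mapping

For $p\in W^{1,1}$ and

$$z=(\pi,\nu,\rho,\eta,\mu,\xi)\in L^1\times\mathbb R^{2n}\times L^2\times L^1\times\mathbb R^l\times\mathbb R^k,$$

we write $z\in\hat{\mathcal F}(w,p,\beta,\alpha)$ if

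$$\begin{gathered}
\dot p+p\,h_x(w)=\pi,\qquad (p(t_0),-p(t_1))+\Phi_q(q,\beta,\alpha)=\nu,\qquad p\,h_u(w)=\rho,\\
h(w)-\dot x=\eta,\qquad\psi(q)=\mu,\qquad\varphi(q)\le\xi,\quad\alpha\ge0,\quad\alpha(\varphi(q)-\xi)=0.
\end{gathered} \tag{14}$$

Put $\|z\|^\#=\|\pi\|_1+|\nu|+\|\rho\|_2+\|\eta\|_1+|\mu|+|\xi|$. In [11], the transversality condition omits the terms with $i\notin I$. This makes no difference, because those $\alpha_i$ vanish when $\|\Delta w\|$ and $|\xi|$ are small.

Integration by parts gives

$$\int_{t_0}^{t_1}p\big(h'(w)\delta w-\delta\dot x\big)dt=(p(t_0),-p(t_1))\,\delta q+\int_{t_0}^{t_1}\big[(\dot p+p\,h_x(w))\delta x+p\,h_u(w)\delta u\big]dt. \tag{15}$$

By (12) and (15), every solution of (14) satisfies $(\zeta,(\eta,\mu),\xi)\in\mathcal F(w,p,\beta,\alpha)$, where

$$\zeta\,\delta w=\nu\,\delta q+\int_{t_0}^{t_1}(\pi\,\delta x+\rho\,\delta u)\,dt,\qquad \|\zeta\|''\le C\|z\|^\#. \tag{16}$$

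In particular, a solution with $z=0$ is a KKT point.

**Assumption 4.4.** Let $(p,\beta,\alpha)\in W^{1,1}\times\mathbb R^l\times\mathbb R^I$, with $\alpha_i\ge0$ for $i\in I_0$. If

$$\dot p=-p\,h_x(\hat w),\qquad p\,h_u(\hat w)=0,\qquad(-p(t_0),p(t_1))=\beta\psi'(\hat q)+\sum_{i\in I}\alpha_i\varphi_i'(\hat q), \tag{17}$$

then $(p,\beta,\alpha)=0$.

**Theorem 4.2** ([11, Theorem 4.3]). *Let $0\in\hat{\mathcal F}(\hat w,\hat p,\hat\beta,\hat\alpha)$, and let Assumptions 4.2–4.4 hold. Then there are $a,b,\kappa>0$ such that*

$$\|\Delta x\|_{1,1}+\|\Delta u\|_2+\|\Delta p\|_{1,1}+|\Delta\beta|+|\Delta\alpha|\le\kappa\|z\|^\# \tag{18}$$

*whenever $z\in\hat{\mathcal F}(w,p,\beta,\alpha)$, $\|\Delta w\|\le a$ and $\|z\|^\#\le b$.*

**Proof.** We first check Assumption 4.1. In (13), take $\delta u=0$ and $\delta x$ smooth with compact support in $(t_0,t_1)$. This gives $\dot p=-p\,h_x(\hat w)$ in the sense of distributions, so $p\in W^{1,1}$. Now insert (15) into (13). Since $\delta q$ and $\delta u$ are arbitrary and independent, the other two equations in (17) follow. Hence $(p,\beta,\alpha)=0$.

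Theorem 4.1 and (16) now give (18) with $\|\Delta p\|_\infty$ in place of $\|\Delta p\|_{1,1}$. By (14),

$$\Delta\dot p=\pi-\Delta p\,h_x(w)-\hat p\,\big(h_x(w)-h_x(\hat w)\big).$$

The values of $w$ lie in a fixed ball, so

$$\|\Delta p\|_{1,1}\le\|\pi\|_1+C\big(\|\Delta p\|_\infty+\|\Delta w\|'\big)\le C\|z\|^\#.\qquad\square$$

### 4.3 The uniform estimate for the controls

Let $\|z\|^\circ$ be $\|z\|^\#$ with $\|\rho\|_2$ replaced by $\|\rho\|_\infty$. Then $\|z\|^\#\le C\|z\|^\circ$.

**Theorem 4.3** ([11, Theorem 4.4]). *Under the hypotheses of Theorem 4.2, there are $a,b,\kappa>0$ such that*

$$\|\Delta x\|_{1,1}+\|\Delta u\|_\infty+\|\Delta p\|_{1,1}+|\Delta\beta|+|\Delta\alpha|\le\kappa\|z\|^\circ$$

*whenever $z\in\hat{\mathcal F}(w,p,\beta,\alpha)$, $\|\Delta w\|\le a$ and $\|z\|^\circ\le b$.*

**Proof.** Take $a$ and $b$ small enough for (18) to apply. Only $\|\Delta u\|_\infty$ remains to be estimated. The two preceding proofs verified Assumptions 3.1–3.3, so we may apply Lemma 3.1 to the classical concentrated variations.

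Let $\tau\in(t_0,t_1)$ be a Lebesgue point of $H_{uu}(\hat w(\cdot),\hat p(\cdot))$, and let $e\in\mathbb R^m$ be a unit vector. For large $j$ put

$$v_j=\big(0,\ \sqrt j\,\mathbf 1_{[\tau,\tau+1/j]}\,e\big)\in\mathcal W.$$

Then $\|v_j\|'=1$, all $f_i'(\hat w)v_j$ vanish, and $\|g'(\hat w)v_j\|=O(j^{-1/2})$. Lemma 3.1 gives the strengthened Legendre condition

$$\langle H_{uu}(\hat w(\tau),\hat p(\tau))e,e\rangle=\lim_j\Omega(v_j)\ge c_0.$$

By uniform continuity, we can decrease $a$ so that, for a.e. $t$, the eigenvalues of $H_{uu}(\hat x(t),u',\hat p(t))$ are at least $c_0/2$ whenever $|u'-\hat u(t)|\le a$. Integrate along the segment from $\hat u(t)$ to $u(t)$, and use $\hat p\,h_u(\hat w)=0$ and $p\,h_u(w)=\rho$. For a.e. $t$ this yields

$$\frac{c_0}{2}|\Delta u|^2\le\hat p\,h_u(\hat x,u)\,\Delta u=\Big(\rho-\Delta p\,h_u(x,u)-\hat p\,\big(h_u(x,u)-h_u(\hat x,u)\big)\Big)\Delta u.$$

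Hence, by (18),

$$\|\Delta u\|_\infty\le C\big(\|\rho\|_\infty+\|\Delta p\|_\infty+\|\Delta x\|_\infty\big)\le C\|z\|^\circ.\qquad\square$$
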